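# Reflattening by Re-Uploading – How Input Distributions Set the Onset of Barren Plateaus in Free-Fermion Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barren plateaus that are absent after one data-encoding layer can appear when the same data are uploaded again. For matchgate and off-diagonal circuits on $n$ qubits, uniform $R_y$ angles are known to give mean output variance of order $1/n$ with a single block. We determine what remains after $L$ uploads between Haar-random trainable blocks. For a typical uniform input, each upload costs a factor of order $n$, and the variance reaches its limit of order $2^{-n}$ at $L=(1+o(1))\,n/\log_2 n$. The mean over inputs reaches it only at $L=(1+o(1))\,n/\log_2\log_2 n$, because rare inputs dominate the mean. For angle spread $\sigma$, with $L$ and $1/\sigma$ polynomially bounded, the mean variance is inverse polynomial exactly when $L\ln(1+n\sigma^2)=O(\ln n)$. Dividing uniform angles by $\sqrt{nL}$ restores inverse-polynomial variance at every polynomial depth. The method extends to all moments. For fixed $t$, inserting $O(n)$ single-qubit rotations between random matchgate circuits gives a relative-error unitary $t$-design, and $O(\log n)$ rotations give a state $t$-design.

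## I. Introduction

Training a parameterized quantum circuit from a random start requires an output that varies with the parameters. When this variation is exponentially small in the number $n$ of qubits, the circuit has a barren plateau [1]. Consider one deep block whose readout lies in its dynamical Lie algebra. Its output variance is fixed by the dimensions of the algebra's simple components and by their overlaps with the input and the readout [2], [3].

Strobl et al. [4] evaluated the input overlap for $R_y$ angle encoding. Matchgate circuits have variance $\Theta(1/n)$ on every such input. Off-diagonal circuits have zero output when all angles lie in $\{0,\pi\}$, and mean variance $\Theta(1/n)$ when the angles are uniform. They therefore propose flattening the angle distribution, either by a shared random rotation or by dissociated encoding weights.

Many learning models upload the same input several times [5]. The encoding rotations lie outside both algebras, so the single-block formula then fails to apply. A six-qubit experiment in [4] found nearly constant variance for up to eight uploads of uniform angles. We ask how many uploads a flat distribution can afford as $n$ grows, and which distribution should replace it in deeper circuits.

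Several earlier studies bear on this question. Barthe and Pérez-Salinas [6] bound the additive difference between the gradient variances of a re-uploading model and its data-free counterpart. Diaz et al. [7] decompose the variance of one matchgate block by Majorana degree, and note that one $R_y$ rotation can turn a trainable readout into an untrainable one. Khatri et al. [8] prove variance lower bounds for stacked linear combinations of matchgate circuits. Waghmare et al. [9] track how SWAP gates move weight between neighboring degrees.

Closest to our setting, Ballar Trigueros et al. [10] alternate random matchgate circuits with a local parity-preserving gate. They reduce the second moment to a birth–death chain with gap $\Theta(1/n)$. A parity-preserving unitary 2-design then needs between $\Omega(n\log n)$ and $O(n^2)$ such gates, and their evidence for higher moments is numerical. An $R_y$ layer can change the Majorana degree by order $n$ in one step, so it needs a different analysis. Our lower bounds use the sectors of [7] and the familiar Markov chain on Pauli strings [10], [11]. Our upper bounds use a permutation symmetry of domain walls in the $Y$ basis.

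For both circuit families, we (i) bound the variance for every input and depth; (ii) locate the onset of the plateau for typical flat inputs; (iii) bound the mean variance from both sides at every angle spread; (iv) show that the shared-rotation certificate does not survive re-uploading, and repair the preprocessing by rescaling. For matchgates, we also (v) prove a spectral gap independent of $n$ in every fixed moment. Section II fixes the model, Section III presents the results, and Section IV discusses their scope. The longer proofs are in the appendices.

## II. Background

*a) Circuits:* The matchgate group is generated by the Hamiltonians $\{Z_k,X_kX_{k+1}\}$ on an open chain, and the off-diagonal group by $\{X_kX_{k+1},Y_kY_{k+1}\}$. We write $G$ for either group. For odd $k$, define Majorana operators $a_k=Z_1\cdots Z_{k-1}X_k$ and $b_k=Z_1\cdots Z_{k-1}Y_k$. For even $k$, exchange the two definitions. Then

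$$
Y_1=b_1,\qquad Y_kY_{k+1}=\begin{cases}\mathrm i\,a_ka_{k+1},&k\text{ odd},\\ \mathrm i\,b_kb_{k+1},&k\text{ even}.\end{cases}\tag{1}
$$

Thus each *bond* $k$, which joins sites $k$ and $k+1$, has its own pair of Majorana operators.

The matchgate group acts as $SO(2n)$ on all Majorana operators, which we regard as one *species*. Its off-diagonal subgroup acts as $SO(n)\times SO(n)$ on two species, the $a_k$ and the $b_k$ [12]. A *sector* is the set of Pauli strings with a prescribed number of factors from each species. The group $G$ preserves the span of each sector. It also implements every even permutation within a species, and these permutations act transitively on each sector, up to signs.

*b) Encoding and Measurement:* Let $S=\bigotimes_k e^{-\mathrm i\phi_kY_k/2}$. As in the re-uploading experiments of [4], the circuit begins and ends with a trainable block:

$$
U=U_LS\,U_{L-1}\cdots U_1S\,U_0,\qquad f=\langle0|U^\dagger OU|0\rangle .\tag{2}
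$$

The blocks are independent and Haar distributed on $G$. Exact group 2-designs give the same variances. The readout is $O=Z_i$ for matchgates and $O=X_iX_{i+1}+Y_iY_{i+1}$ for the off-diagonal family. We denote the variance of $f$ at a fixed input by $V_L(\boldsymbol\phi)$.

Let $G_\infty$ be $U(2^n)$ for matchgates, and the group of unitaries commuting with $\Upsilon=Y^{\otimes n}$ for the off-diagonal family. In both cases it contains $G$ and $S$. A Haar-random $U\in G_\infty$ has output variance

$$
V_\infty=\frac1{2^n+1}\ \ \text{(matchgate)},\qquad V_\infty=\frac1{2^{n-1}+1}\ \ \text{(off-diagonal)}.\tag{3}
$$

This follows from the variance $\operatorname{Tr}O^2/(d(d+1))$ of a traceless observable in dimension $d$. In the second case, $f$ is the average of two independent outputs, one from each eigenspace of $\Upsilon$.

*c) Input Distributions:* The *uniform prior* has independent uniform angles. In the *clustered prior* of spread $0<\sigma\le1$, each angle is independently $0$ or $\pi$ with equal probability, plus $\mathcal N(0,\sigma^2)$ jitter. Formulas involving $\sigma$ also cover the uniform prior, with $\sigma=1$.

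A *dissociated encoding* has $\phi_k=w_kx$, with $x$ uniform on $[0,2\pi)$ and integer weights of which no nonempty signed subset sums to zero. Binary and ternary weights are examples.

Throughout, $s_k=\sin^2\phi_k$ and $\bar s_k=\cos^2\phi_k$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $n$ exceeds an absolute constant. Subscripts mark dependence on other parameters.

## III. Results

Except in the last paragraph, the results cover both circuit families.

*a) Bounds for Every Input:* Give each odd bond the weight $h_l=\min\{\sin^22\phi_l,\sin^22\phi_{l+1}\}$ and each even bond the weight $h_l=0$. For $0\le j\le k\le n-1$, set

$$
h(j,k)=\sum_{j<l\le k}h_l,\qquad q(j,k)=e^{-h(j,k)/75},\tag{4}
$$

and extend both functions symmetrically. With $j,k$ running from $0$ to $n-1$, define

$$
r=\frac1n\sum_j\big[q(0,j)+q(j,n-1)\big]+\frac1{n^2}\sum_{j,k}q(j,k),\qquad \bar h=\sum_{n/3\le l\le 2n/3}h_l .\tag{5}
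$$

The quantity $r\ge1/n$ is small when no long stretch of the chain has small total weight. For every input and every $L\ge1$,

$$
|V_L(\boldsymbol\phi)-V_\infty|\le\nu^L,\qquad \nu=\min\big\{Cr,\ 1-c\min(1,\bar h)\big\}.\tag{6}
$$

Appendices A and B prove this bound. In the other direction, for every $L\ge2$ and $2\le\ell\le n$,

$$
V_L(\boldsymbol\phi)\ \ge\ \frac{c\,s_1s_2}{n^5}\Big(\frac\ell n\Big)^{L-2}\prod_{k\le\ell}\bar s_k^{\,L}\ -\ L^2\prod_{k\le n}\sin^22\phi_k .\tag{7}
$$

This bound, proved in Appendix C, follows a single Majorana operator that stays on the first $\ell$ sites.

*b) Typical Flat Inputs:* Draw $\boldsymbol\phi$ from the uniform prior or from a dissociated encoding, and fix $\delta,\varepsilon\in(0,1)$. For large $n$, with probability at least $1-\delta$, the following hold simultaneously for all $L$ in the stated ranges:

$$
(c_\delta/n)^{L+3}\le V_L\le(C_\delta/n)^L\qquad\text{for }\ 2\le L\le(1-\varepsilon)\frac n{\log_2n},\tag{8}
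$$

$$
|V_L/V_\infty-1|\le2^{-\varepsilon n/2}\qquad\text{for }\ L\ge(1+\varepsilon)\frac n{\log_2n}.\tag{9}
$$

Each upload therefore costs a factor of order $n$ until the variance saturates.

To derive these bounds, note that both input distributions satisfy $\mathbb E\prod_{k\in A}\cos4\phi_k=0$ for every nonempty $A$. Hence $\mathbb E\prod_{k\in A}\sin^22\phi_k=2^{-|A|}$. Odd bonds involve disjoint pairs of sites and obey

$$
e^{-h_l/75}\le1-\tfrac1{76}\sin^22\phi_l\,\sin^22\phi_{l+1}.
$$

It follows that $\mathbb E\,q(j,k)\le(1-1/304)^{\lfloor|j-k|/2\rfloor}$, so $\mathbb E\,r\le C/n$.

By Markov's inequality and the uniformity of each angle, with probability at least $1-\delta$ we have

$$
r\le C_\delta/n,\qquad \prod_k\sin^22\phi_k\le C_\delta2^{-n},\qquad s_1,s_2,\bar s_1,\bar s_2\ge c_\delta .
$$

Now apply (6), and (7) with $\ell=2$. In the range of (8), the term $(c_\delta/n)^{L+3}\ge2^{-(1-\varepsilon/2)n}$ dominates both $V_\infty$ and the error in (7). In the range of (9), we have $(C_\delta/n)^L\le2^{-(1+\varepsilon-o(1))n}$. This proves both statements.

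At $n=6$, the off-diagonal limit is $V_\infty=1/33\approx0.030$. The variances reported in [4] lie between $0.031$ and $0.038$, so their stability in $L$ is consistent with a circuit already near the plateau. This comparison is only indicative, since our bounds assume Haar blocks and large $n$.

*c) Mean Variance at Every Spread:* For the uniform and clustered priors, the mean variance is governed by the single parameter

$$
\Lambda=\frac nL\ln(1+L\sigma^2).\tag{10}
$$

Appendix D shows that, for all $L\ge2$ and $0<\sigma\le1$,

$$
\mathbb E_{\boldsymbol\phi}|V_L-V_\infty|\le2(1+c\Lambda)^{-L},\tag{11}
$$

$$
\mathbb E_{\boldsymbol\phi}V_L\ge\frac{c\,\sigma^4}{n^5L^3}(1+C\Lambda)^{-L}-L^22^{-n}.\tag{12}
$$

For the uniform prior, take $L\sim\alpha n/\log_2\log_2n$ with fixed $\alpha>0$. Then $\Lambda=(\log_2n)^{1+o(1)}$, and therefore

$$
\mathbb E_{\boldsymbol\phi}V_L=\begin{cases}2^{-(\alpha+o(1))n},&\alpha<1,\\ (1+o(1))\,V_\infty,&\alpha>1.\end{cases}\tag{13}
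$$

For $\alpha<1$, the mean is exponentially larger than the variance of a typical input, which has already saturated. The lower bound comes from rare inputs whose first $\Theta(L/\ln L)$ angles lie near $\{0,\pi\}$. This is a rare-region effect of the kind described by Griffiths [13]. Clustering, which removes the single-block signal, here slows its decay.

The same bounds identify the usable spreads. If $L\ge2$ and $1/\sigma$ are polynomially bounded in $n$, then

$$
\mathbb E_{\boldsymbol\phi}V_L\ge n^{-O(1)}\quad\Longleftrightarrow\quad L\ln(1+n\sigma^2)=O(\ln n).\tag{14}
$$

Indeed, (11) and (12) make the left side equivalent to $L\ln(1+\Lambda)=O(\ln n)$. If $L\sigma^2\le1$, then $\Lambda=\Theta(n\sigma^2)$. Otherwise, both $\Lambda$ and $n\sigma^2$ lie between $(n/L)\ln2$ and $n$. Since $L\ln(1+cn/L)$ increases with $L$, either condition is then equivalent to $L=O(1)$.

*d) Preconditioning:* The preprocessing of [4] applies one Haar-random rotation to a dataset of nonzero vectors with at least $2n$ coordinates, extracts polar angles, and tests their mean purity. As shown there, each input has independent uniform angles before the test, and the test passes with probability at least $1/5-o(1)$. Conditioning (11) on acceptance gives, for every such dataset of size $m$,

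$$
\mathbb E\Big[\frac1m\sum_{a=1}^mV_L(\boldsymbol\phi^{(a)})\ \Big|\ \text{accepted}\Big]\le V_\infty+12\,(1+c\Lambda)^{-L},\qquad\sigma=1.\tag{15}
$$

This is superpolynomially small whenever $L\to\infty$. It is $O(2^{-n})$ once $L\ge(1+\varepsilon)n/\log_2\log_2n$.

The conclusion extends to supervised gradients. Place a generator rotation with angle $\theta$ next to any Haar block. The parameter-shift rule and Haar invariance give $\mathbb E(\partial_\theta f)^2\le V_L$. For the mean squared error $\mathcal L$ with arbitrary labels in $[-2,2]$, Cauchy–Schwarz then bounds $\mathbb E(\partial_\theta\mathcal L)^2$ by $64$ times the right side of (15).

Rescaling repairs the preprocessing, in the spirit of kernel bandwidth tuning [14] and small-angle initialization [15]. Let $\phi_k=\vartheta_k/\sqrt{nL}$, with $\vartheta_k$ independent and uniform on $[-\pi,\pi)$. With probability at least $1-e^{-cn}$, for every $L\ge1$,

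$$
V_L\ge\frac cn\ \ \text{(matchgate)},\qquad V_L\ge\frac c{n^3L}\ \ \text{(off-diagonal)}.\tag{16}
$$

The proof is in Appendix C. In the off-diagonal family the output vanishes at $\boldsymbol\phi=0$, so this variance is created entirely by the encoded data.

*e) Extension to Higher Moments:* Consider matchgate blocks, fix $t\ge2$, and put $K=2\cdot4^t$. Suppose that $K$ consecutive sites in the middle third of the chain satisfy $\sin^2(j\phi_k)\ge\kappa$ for $j=1,\dots,t$. The other angles are arbitrary. Let $\Phi_L$ and $\Phi_{\rm Haar}$ be the $t$-copy twirls of circuit (2) and of $U(2^n)$. For $n\ge n_t$ and $L\ge1$,

$$
\|\Phi_L-\Phi_{\rm Haar}\|_{2\to2}\le(1-c_t\kappa)^L .\tag{17}
$$

Appendix E proves this bound. Take $\phi_k=\pi/(2t)$ on those $K$ sites and zero elsewhere. The relative error of a unitary design is at most $2^{2nt}$ times the norm in (17) [16]. Hence $O_t(n+\log(1/\varepsilon))$ single-qubit rotations give a unitary $t$-design with relative error $\varepsilon$. Appendix E also shows that $O_t(\log(n/\varepsilon))$ rotations give a state $t$-design with trace-distance error $\varepsilon$.

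For fixed $\varepsilon$, the first count is below the $\Omega(n\log n)$ gates that the local parity-preserving dopants of [10] require already at $t=2$. There is no conflict, because a central $Y_k$ breaks parity and contains order $n$ Majorana factors.

## IV. Conclusion

Flat angle distributions give inverse-polynomial output variance only for a bounded number of uploads. This holds even for matchgates, whose single-block variance is protected on every product input. Table I collects the regimes.

**Table I.** Regimes for both families. In the last two rows, $L$ and $1/\sigma$ are polynomially bounded.

| Inputs | Inverse-polynomial variance | Saturation depth |
|---|---|---|
| Typical uniform or dissociated | $L=O(1)$ | $\sim n/\log_2n$ |
| Mean over uniform prior | $L=O(1)$ | $\sim n/\log_2\log_2n$ |
| Mean at spread $\sigma$ | $L\ln(1+n\sigma^2)=O(\ln n)$ | see (11), (12) |
| Uniform, divided by $\sqrt{nL}$ | every $L$ | not reached |

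The bounds leave polynomial prefactors open, and their constants are not optimized. The gap in (17) deteriorates rapidly with $t$. Bound (6) is trivial when all angles are multiples of $\pi/2$. All results assume fully mixed trainable blocks, so shallow blocks and structured initializations need separate arguments. Finally, the variance restored by rescaling does not ensure that a given task can be learned.

## Appendix A: Moment Operators and Domain Walls

*a) Reduction:* We equip operators on $t$ copies with the Hilbert–Schmidt inner product. Let $\Pi$ and $\Pi_\infty$ be the twirls over $G$ and $G_\infty$, which are orthogonal projections. Let $\mathcal W\psi=S^{\dagger\otimes t}\psi S^{\otimes t}$. Since $G_\infty$ contains $G$ and $S$,

$$
\Phi_L=(\Pi\mathcal W\Pi)^L=\Pi_\infty+T^L,\qquad T=(\Pi-\Pi_\infty)\mathcal W(\Pi-\Pi_\infty).
$$

Every generator belongs to $G$ up to a phase, so $\Pi$ annihilates any term that changes sign under conjugation by a generator. In the same way, the output has mean zero. With $t=2$ and $\rho=|0\rangle\langle0|$,

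$$
V_L-V_\infty=\langle\Pi\rho^{\otimes2},\,T^L\,\Pi O^{\otimes2}\rangle .\tag{18}
$$

For a string $P$ in a sector $\mathcal B$,

$$
\Pi(P\otimes P)=\frac1{|\mathcal B|}\sum_{P'\in\mathcal B}P'\otimes P'.\tag{19}
$$

Indeed, averaging over Majorana permutations gives the right side, which is invariant because $G$ acts orthogonally on the span of $\mathcal B$. Its norm is $2^n|\mathcal B|^{-1/2}$. The mixed terms of $O^{\otimes2}$ are annihilated by $\Pi$, so $\|\Pi O^{\otimes2}\|\le C2^n/n$.

Next expand $\rho^{\otimes2}=4^{-n}\sum_{A,A'}Z_A\otimes Z_{A'}$. Conjugation by the $X_kX_{k+1}$ removes all terms except $A'=A$ and $A'=A^c$. The second kind is the first multiplied by the invariant operator $I\otimes Z^{\otimes n}$.

For the off-diagonal group, the $\binom np$ strings $Z_A$ with $|A|=p$ lie in a sector of size $\binom np^2$. Thus (19) gives $\|\Pi\rho^{\otimes2}\|\le2\sqrt{n+1}\,2^{-n}$. The matchgate twirl projects onto a smaller space and obeys the same bound. For large $n$, therefore,

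$$
\|\Pi\rho^{\otimes2}\|\,\|\Pi O^{\otimes2}\|\le\tfrac12 .\tag{20}
$$

*b) The Walk of an Invariant Operator:* Let $\psi$ be a unit vector in the range of $\Pi-\Pi_\infty$. In the product eigenbasis of the $Y_k$, its entries are indexed by $2t$ sign sequences, or *replicas*. The replicas $y^1,\dots,y^t$ label the row side, and $y^{t+1},\dots,y^{2t}$ label the column side. The squared moduli of the entries form a probability distribution on these sequences.

We view $y_k=(y_k^1,\dots,y_k^{2t})$ as a walk in the group $\{\pm1\}^{2t}$. Its steps $d_k=y_ky_{k+1}$ record the domain walls. Put

$$
\Delta(u)=\tfrac12\Big(\sum_{i\le t}u^i-\sum_{i>t}u^i\Big).
$$

The encoding $\mathcal W$ multiplies an entry by $\exp(\mathrm i\sum_k\phi_k\Delta(y_k))$. Conjugation by $X_kX_{k+1}$ negates $y_k$ and $y_{k+1}$. Averaging over products of these conjugations gives $\Pi\mathcal W\Pi=\Pi(\mathcal W_c+\mathcal W_s)\Pi$, with entrywise multipliers

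$$
\mathcal W_c=\prod_k\cos\big(\phi_k\Delta(y_k)\big),\qquad \mathcal W_s=\prod_k\mathrm i\sin\big(\phi_k\Delta(y_k)\big).\tag{21}
$$

Hence $\langle\psi,T\psi\rangle=\mathbb E[\mathcal W_c+\mathcal W_s]$, and the integrand has modulus at most one. For matchgates, $Z_k$ negates $y_k$ alone, so $\Pi\mathcal W_s\Pi=0$.

Whatever $\psi$ is, the walk has the following four properties.

**(P1)** Its law is invariant under permuting the steps on odd bonds, or those on even bonds, with $y_1$ fixed. For matchgates, all steps may be permuted.

Permuting the Majorana pairs in (1) is an even permutation that fixes $Y_1$. The corresponding element of $G$ permutes the operators $Y_kY_{k+1}$. It therefore permutes the basis vectors up to phases, and it leaves $\psi$ invariant.

**(P2)** Every step satisfies $\Delta(d_k)=0$.

This holds because $\psi$ commutes with $(e^{\mathrm i\theta Y_kY_{k+1}})^{\otimes t}$ for all $\theta$.

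**(P3)** With probability at least $1-C_t/n$, the following holds among the odd bonds and among the even bonds. Two distinct replicas on the same side have equal steps on at most $2/3$ of the bonds. Two replicas on opposite sides have different steps on at most $2/3$ of the bonds.

Fix replicas $i\ne j$. For a Majorana operator $\gamma$, let $\Gamma_\gamma$ multiply $\psi$ by $\gamma$ in both replicas, from the left for a row replica and from the right for a column replica. The $\Gamma_\gamma$ are commuting self-adjoint involutions. If $Y_kY_{k+1}=\mathrm i\gamma\gamma'$, then $\Gamma_\gamma\Gamma_{\gamma'}$ equals $-d_k^id_k^j$ for replicas on the same side and $d_k^id_k^j$ otherwise. In both cases we are counting bonds whose two involutions take opposite values.

The joint spectral distribution of the $\Gamma_{a_k}$ in $\psi$ is invariant under even permutations. Given the number of minus signs, their positions are therefore uniform. Each pair has opposite signs with probability at most $1/2+O(1/n)$, and disjoint pairs have covariance $O(1/n)$. Chebyshev's inequality proves the claim for odd bonds. The $\Gamma_{b_k}$ handle even bonds, and a union bound over $i,j$ completes the proof.

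**(P4)** With probability at least $1-C_t/n$, no permutation $\pi$ satisfies $y^i=y^{t+\pi(i)}$, as whole sequences, for all $i\le t$.

Multiplying $\psi$ by a permutation of the copies preserves the assumptions, so it suffices to treat $\pi=\mathrm{id}$. The probability of this event is the weight, in the Pauli expansion of $\psi$, of the terms $P_1\otimes\dots\otimes P_t$ with every $P_i\in\{I,Y\}^{\otimes n}$.

Products of whole species are $I,Z^{\otimes n}$ for matchgates and $I,X^{\otimes n},\Upsilon,Z^{\otimes n}$ for the off-diagonal family. Those in $\{I,Y\}^{\otimes n}$ commute with $G_\infty$. Since $\Pi_\infty\psi=0$, every contributing term has some $P_i$ that contains a nonempty proper subset of a species. This $P_i$ commutes with all $Y_kY_{k+1}$, so the subset splits no pair in (1).

The marginal weight of $P_i$ is uniform on each sector. It remains to bound the probability that a uniform subset of a given size splits no pair. By complementation, assume it contains at most half of its species, and reveal all its elements but one. The last element must complete a split pair if there is one. Otherwise it must be one of the at most two unpaired Majorana operators. The probability is thus at most $4/n$. Summing over $i$ and $\pi$ proves (P4).

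*c) Two Facts about Random Subsets:* Let $A$ be a uniform subset of size $pN$ in a set of $N$ points. For $x_l\in[0,1]$, Maclaurin's inequality gives

$$
\mathbb E\prod_{l\in A}(1-x_l)\le\Big(1-\frac1N\sum_lx_l\Big)^{pN}\le e^{-p\sum_lx_l}.\tag{22}
$$

If $0<p<1$, and $B$ is a fixed subset of size $\beta N$, then for either parity $e$,

$$
\Pr\big[\,|A\cap B|\equiv e \pmod 2\,\big]\ge\beta(1-\beta).\tag{23}
$$

To see this, exchange a uniform point of $A$ with a uniform point outside $A$. The exchange preserves the distribution and changes the parity with probability at least $2\beta(1-\beta)$.

## Appendix B: Upper Bound

Take $t=2$. We show that $|\langle\psi,T\psi\rangle|\le\nu$ for every $\psi$ as above, so that the numerical radius $w(T)$ is at most $\nu$. Berger's inequality $w(T^L)\le w(T)^L$ [17], together with $\|T^L\|\le2w(T^L)$, then gives $\|T^L\|\le2\nu^L$. Equations (18) and (20) yield (6).

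*a) Conditioning:* Call the odd bonds and the even bonds the two *classes*. Condition on $y_1$ and on the multiplicity of each step value in each class. By (P1), the two classes are then arranged uniformly and independently.

These data determine whether the events in (P3) and (P4) hold. They fail with probability at most $C/n$, which is at most both $Cr$ and $1/2$. It therefore suffices to prove both bounds in $\nu$ for conditional expectations in which these events hold.

By (P2), the product $y_k^1y_k^2y_k^3y_k^4$ does not depend on $k$. Suppose it is $-1$. Then $|\Delta(y_k)|=1$ at every site. Since $\max(|\cos\phi|,|\sin\phi|)\le e^{-\sin^2(2\phi)/8}$,

$$
|\mathcal W_c|+|\mathcal W_s|\le2e^{-h(0,n-1)/4}\le2r.
$$

Using $|\cos\phi_1\cos\phi_2|+|\sin\phi_1\sin\phi_2|\le1$ on the first two sites also bounds this sum by $e^{-\bar h/4}$. This settles the case of product $-1$.

*b) Two Bits per Site:* Now suppose the product is $+1$. Define $\xi_k=\mathbf 1[y_k^1\ne y_k^4]$ and $\zeta_k=\mathbf 1[y_k^1\ne y_k^3]$, so that $|\Delta(y_k)|=2\xi_k\zeta_k$.

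By (P2), each step flips only $\xi$, flips only $\zeta$, or flips neither. These types correspond to $d^1\ne d^4$, to $d^1\ne d^3$, and to $d^1=d^2$. By (P3), each type fills at most $2/3$ of each class. In particular, some site has $\Delta=0$, and $\mathcal W_s=0$. By (P4), neither $\xi$ nor $\zeta$ vanishes identically.

One of the two flipping types fills at least $1/6$ of the odd bonds. By symmetry, let it be the type that flips $\xi$. Let $J$ be the set of bonds that flip $\zeta$. Given $J$, the sequence $\zeta$ is known, and the odd bonds that flip $\xi$ form a uniform subset of the odd bonds outside $J$.

If an odd bond $l$ flips $\xi$ while $\zeta_l=1$, one of its two sites has $|\Delta|=2$. That site contributes a factor at most $\sqrt{1-h_l}\le1-h_l/2$ to $|\mathcal W_c|$. Odd bonds share no sites, so (22) gives

$$
\mathbb E\big[\,|\mathcal W_c|\ \big|\ J\,\big]\le e^{-F/12},\qquad F=\sum_{l\notin J}h_l\zeta_l .\tag{24}
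$$

*c) The Bound $Cr$:* If $J$ is empty, then $\zeta\equiv1$ and $e^{-F/12}\le q(0,n-1)\le r$. If $J=\{j\}$, then $j$ is uniform in its class, and either $F\ge h(0,j)-1$ or $F=h(j,n-1)$. The first sum in (5) gives $\mathbb E\,e^{-F/12}\le Cr$.

If $|J|\ge2$, remove two uniformly chosen elements $j,k$ from prescribed classes, and call the remainder $J'$. At least a third of each class is outside $J'$. Given $J'$, each value of $(j,k)$ therefore has probability at most $C/n^2$.

For arbitrary $0\le j,k\le n-1$, define

$$
\zeta_l^{jk}=\zeta_1+|J'\cap[1,l)|+\mathbf 1[j<l]+\mathbf 1[k<l]\ \bmod 2,\qquad F'(j,k)=\sum_{l\notin J'}h_l\zeta_l^{jk}.
$$

For the removed pair, $F\ge F'(j,k)-2$. Let $h'$ be defined as in (4) with the bonds of $J'$ omitted, and put $q'=e^{-h'/24}$.

Let $(j_*,k_*)$ minimize $F'$, and sort $j,k,j_*,k_*$ as $p_1\le p_2\le p_3\le p_4$. The sequences $\zeta^{jk}$ and $\zeta^{j_*k_*}$ differ exactly on $(p_1,p_2]\cup(p_3,p_4]$. Hence

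$$
2F'(j,k)\ge F'(j,k)+F'(j_*,k_*)\ge h'(p_1,p_2)+h'(p_3,p_4).
$$

The right side corresponds to one of the three pairings of the four points, so

$$
e^{-F'(j,k)/12}\le q'(j,k)+q'(j,j_*)q'(k,k_*)+q'(j,k_*)q'(k,j_*).
$$

The triangle inequality for $h'$ gives $q'(j,p)q'(k,p)\le q'(j,k)$. Thus $(\sum_jq'(j,p))^2\le\sum_{j,k}q'(j,k)$ for every $p$, and

$$
\sum_{j,k}e^{-F'(j,k)/12}\le3\sum_{j,k}q'(j,k).
$$

Finally, the odd bonds outside $J'$ form a uniform subset of density at least $1/3$. Since $1-e^{-h_l/24}\ge h_l/25$, (22) gives $\mathbb E\,q'(j,k)\le q(j,k)$. The second sum in (5) now yields $\mathbb E\,e^{-F/12}\le Cr$.

*d) The Bound $1-c\min(1,\bar h)$:* Let $l$ be an odd bond in the middle third. It lies outside $J$ with probability at least $1/3$. If $J$ is empty, then $\zeta_l=1$. Otherwise choose a class that meets $J$, and condition on $l\notin J$ and on the other class. Applying (23) to the bonds of the chosen class to the left of $l$ shows that $\zeta_l=1$ with probability at least $c$.

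The part $F_0$ of $F$ from the middle third therefore satisfies $0\le F_0\le\bar h$ and $\mathbb EF_0\ge c\bar h$. For $\bar h>0$, concavity gives

$$
1-\mathbb E\,e^{-F/12}\ge\frac{\mathbb EF_0}{\bar h}\big(1-e^{-\bar h/12}\big)\ge c\min(1,\bar h).
$$

The case $\bar h=0$ is trivial. This completes the proof of (6).

## Appendix C: Lower Bounds

*a) A Chain on Pauli Strings:* Start from a string of $O$ and alternate $L+1$ resamplings with $L$ uploads. A resampling replaces the string by a uniform string from its sector. An upload exchanges $X$ and $Z$ at each site $k$ independently with probability $s_k$. Let $\tilde V_L$ be the probability of ending in $\{I,Z\}^{\otimes n}$, summed over the strings of $O$. We claim that

$$
|V_L-\tilde V_L|\le L^2\prod_k\sin^22\phi_k .\tag{25}
$$

Consider the polynomial

$$
v(z)=\big\langle\rho^{\otimes2},\big(\Pi(\mathcal W_c+z\mathcal W_s)\Pi\big)^LO^{\otimes2}\big\rangle,
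$$

for which $v(1)=V_L$. The map $\mathcal W_c$ is the average of $\mathcal W$ over all sign changes of the angles. On site $k$ it fixes $I\otimes I$ and $Y\otimes Y$, and exchanges $X\otimes X$ with $Z\otimes Z$ with probability $s_k$. With (19), this gives $v(0)=\tilde V_L$. For matchgates, $v$ is constant.

For the off-diagonal family, let $\mathcal K$ be the span of all $P\otimes P$, and let $\mathcal K'=\mathcal K\,(I\otimes\Upsilon)$. On one site, $\mathcal W_s$ annihilates $I\otimes I$ and $Y\otimes Y$, and sends $X\otimes X$ and $Z\otimes Z$ to multiples of $X\otimes Z+Z\otimes X$. Multiplication by $I\otimes\Upsilon$ commutes with $\Pi$, $\mathcal W_c$, and $\mathcal W_s$. Hence the first two maps preserve both spaces, while $\mathcal W_s$ maps each into the other. Since $\mathcal K'$ is orthogonal to $\rho^{\otimes2}$, we get $v'(0)=0$.

Operators in $\mathcal K+\mathcal K'$ commute with every $Y_k\otimes Y_k$, so their entries have $|\Delta|\in\{0,2\}$. On this space, $\|\mathcal W_s\|\le\prod_k|\sin2\phi_k|$. Also, $\|\mathcal W_c+z\mathcal W_s\|\le1$ for $0\le z\le1$. By (20), $|v''|\le L^2\prod_k\sin^22\phi_k$ on this interval. Taylor's theorem proves (25).

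*b) Survival at the Boundary:* One string of $O$ lies in the sector of $X_1X_2$. Consider the following history.

1. The first resampling gives $X_1X_2$, with probability at least $c/n^2$.
2. The first upload turns it into $Z_1X_2=b_2$, with probability $s_1\bar s_2$.
3. In each of the next $L-2$ rounds, resampling gives a Majorana operator supported on the first $\ell$ sites, and the upload leaves it unchanged. Each round has probability at least $(\ell/n)\prod_{k\le\ell}\bar s_k$.
4. The next resampling gives $b_2$, and the last upload turns it into $Z_1Z_2$. This has probability at least $\bar s_1s_2/(2n)$.
5. The final resampling gives a diagonal string, with probability at least $c/n^2$.

Multiplying these probabilities and using (25) proves (7).

*c) Rescaled Angles:* If $|\phi_k|\le\pi/\sqrt{nL}$, then $\prod_k\bar s_k^{\,L}\ge c$. For matchgates, the histories in which no upload changes the string already give $V_L=\tilde V_L\ge c/(2n-1)$.

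For the off-diagonal family, start in the sector of the strings $a_ja_k$. Choose one upload and an even bond $l$ in the middle third. A constant fraction of this sector has $j<l$ and $k>l+1$, and so carries $Z_lZ_{l+1}$. Changing exactly these two sites multiplies the string by $Y_lY_{l+1}=\mathrm i\,b_lb_{l+1}$, up to sign. In the resulting sector, a fraction $\binom n2^{-1}$ of the strings is diagonal.

Require that no other upload changes the string. Different choices of upload and bond give disjoint events, so

$$
\tilde V_L\ge\frac{cL}{n^2}\sum_ls_ls_{l+1}\ge\frac c{n^4L}\sum_l\vartheta_l^2\vartheta_{l+1}^2 .
$$

The summands are independent and bounded. By Hoeffding's inequality, the last sum is at least $cn$ with probability at least $1-e^{-cn}$. The error in (25) is at most $L^2(4\pi^2/(nL))^n$, which is $o(1/(n^3L))$ uniformly in $L$. This proves (16).

## Appendix D: Averages over the Inputs

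*a) Single-Site Estimates:* Put $M=1+L\sigma^2=e^{\Lambda L/n}$. For each fixed $a>0$ and each odd $l$,

$$
\mathbb E\,e^{-aLh_l}\le M^{-c_a},\qquad \mathbb E\,\bar s_k^{\,L}\ge M^{-C},\qquad \mathbb E\,s_k\bar s_k^{\,L}\ge c\,\sigma^2L^{-3/2}.\tag{26}
$$

For the first estimate, the angle density is at most $C/\sigma$, so $\Pr[h_l\le x\sigma^2]\le C\sqrt x$. The expectation is therefore at most both $C_a/\sqrt{L\sigma^2}$ and $1-c_a\min(1,L\sigma^2)$. Use the former for large $M$ and the latter for bounded $M$.

For the second estimate with $L\sigma^2\le1$, Jensen's inequality gives $\mathbb E\bar s_k^{\,L}\ge e^{-L\sigma^2}\ge M^{-2}$. For $L\sigma^2>1$, restrict to angles within $L^{-1/2}$ of $\{0,\pi\}$. This gives $cM^{-1/2}$, which is at least $M^{-C}$ because $M\ge2$.

For the third estimate, restrict to angles whose distance from $\{0,\pi\}$ lies between $\sigma/(2\sqrt L)$ and $\sigma/\sqrt L$. This event has probability at least $c/\sqrt L$, and on it $s_k\bar s_k^{\,L}\ge c\sigma^2/L$.

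*b) Upper Bound:* Write $\|X\|_L=(\mathbb E|X|^L)^{1/L}$. The weights of odd bonds are independent, so (26) gives

$$
\|q(j,k)\|_L\le\exp\Big(-\frac{c\Lambda}n\Big\lfloor\frac{|j-k|}2\Big\rfloor\Big).
$$

Since $\Lambda\le n$, Minkowski's inequality and a geometric sum give $\|r\|_L\le C/\Lambda$. Thus $\mathbb E\,\nu^L\le(C_0/\Lambda)^L$ for an absolute constant $C_0$. With (6), this proves (11) when $\Lambda\ge2C_0$. For smaller $\Lambda$, the other bound in $\nu$ gives

$$
\mathbb E\,\nu^L\le e^{-cL}+\mathbb E\,e^{-cL\bar h}\le e^{-cL}+M^{-cn}\le2e^{-c\Lambda L}\le2(1+c\Lambda)^{-L}.
$$

*c) Lower Bound:* Both priors have $\mathbb E\sin^22\phi_k\le1/2$. Averaging (7) and using (26) yields

$$
\mathbb EV_L\ge\frac{c\,\sigma^4}{n^5L^3}\Big(\frac\ell n\,e^{-C\Lambda\ell/n}\Big)^L-L^22^{-n}.
$$

If $\Lambda\le2$, take $\ell=n$. Otherwise take $\ell=\lceil2n/\Lambda\rceil$, which lies in $[2,n]$ and is at most $3n/\Lambda$. In both cases the bracket is at least $(1+C\Lambda)^{-1}$ after enlarging $C$. This proves (12).

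## Appendix E: Higher Moments

*a) Spectral Gap:* For matchgates, $T$ is self-adjoint because $\mathcal W_c$ is real. It suffices to show that $\mathbb E|\mathcal W_c|\le1-c_t\kappa$ for the walk of every $\psi$.

Condition on $y_1$ and on the total multiplicity of each step value. By (P1), the steps are then in uniform order. By (P3) and (P4), with probability at least $1/2$ these data have two properties, which we now assume:

- Any two replicas on the same side have different steps on at least a third of the bonds.
- No permutation matches all row replicas with the column replicas.

Call a step value *frequent* if it occurs at least $(n-1)/(3\cdot4^t)$ times. The other values together occupy fewer than a third of the bonds. Let $H\le\{\pm1\}^{2t}$ be generated by the frequent values, and let $\chi_i$ be the $i$-th coordinate, viewed as a character of $H$. By the first property, $\chi_1,\dots,\chi_t$ are distinct, and so are $\chi_{t+1},\dots,\chi_{2t}$.

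Traversing a spanning tree of the Cayley graph of $H$ gives a word of fewer than $K$ frequent steps whose partial products exhaust $H$. Let $k_0$ be the first of the $K$ chosen sites. For $n\ge n_t$, the steps starting at $k_0$ spell this word with probability at least $c_t$. Condition on this event. The walk then visits the whole coset $y_{k_0}H$ on the chosen sites.

The function $\Delta$ vanishes on this coset only if

$$
\sum_{i\le t}y_{k_0}^i\chi_i=\sum_{i>t}y_{k_0}^i\chi_i .
$$

Distinct characters are linearly independent. This identity therefore requires a permutation $\pi$ with $\chi_i=\chi_{t+\pi(i)}$ and $y_{k_0}^i=y_{k_0}^{t+\pi(i)}$ for all $i$. The first requirement determines $\pi$ from $H$ alone. If no permutation meets it, $\Delta$ cannot vanish on the coset.

Otherwise, the second property provides an index $i$, determined by the conditioning, for which the sequences $y^i$ and $y^{t+\pi(i)}$ are not equal. Let $J$ be the set of bonds where their steps differ. If $J$ is empty, the two sequences differ at every site. If it is nonempty, it carries only infrequent values. It is then a uniform subset, of size less than $(n-1)/3$, of the bonds outside the word. By (23), the sequences differ at $k_0$ with probability at least $c$.

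In all cases, with overall probability at least $c_t$, one of the chosen sites has $1\le|\Delta|\le t$. On that event $|\mathcal W_c|\le\sqrt{1-\kappa}\le1-\kappa/2$. This proves (17).

*b) State Designs:* The $t$-fold tensor power of the vacuum is a highest-weight vector. Schur orthogonality and the Weyl dimension formula give

$$
\|\Pi\rho^{\otimes t}\|^2=\mathbb E_{U\in G}|\langle0|U|0\rangle|^{2t}=\frac1{N_t},\qquad N_t=\prod_{1\le i<j\le n}\Big(1+\frac t{2n-i-j}\Big).
$$

This is also Eq. (10) of [18], where including reflections adds a factor $1/2$.

We have $N_1=2^{n-1}$ and $\ln(1+t/x)\ge t\ln(1+1/x)-t^2/(2x^2)$. Each value $x=2n-i-j$ occurs at most $x$ times, so $N_t\ge2^{(n-1)t}(2en)^{-t^2/2}$. The trace norm of the difference between the $t$-th moment of the output state and its Haar value is consequently at most

$$
2^{nt/2}\,\|T\|^L\,N_t^{-1/2}\le2^{t/2}(2en)^{t^2/4}(1-c_t\kappa)^L .
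$$

With $\kappa=\sin^2(\pi/(2t))$, this is at most $\varepsilon$ after $L=O_t(\log(n/\varepsilon))$ uploads of $K$ rotations each.
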